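# A Short Proof of the Lower Bound for Summarizing Set Intersection

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Pagh, Stöckel and Woodruff (PODS 2014) showed that $b$-bit min-wise hashing uses optimal space for estimating the intersection size of two sets of constant Jaccard similarity. Their main theorem is an $\Omega(dr)$ bound on the randomized one-way communication complexity of **GapAndIndex**, a gap counting problem built from $r$ **Index** instances of length $d$. Its proof rests on the information complexity of Gap-Hamming.

- We prove this theorem from scratch in about a page, with no information theory and no earlier communication lower bound. The proof gives the tight bound $\Theta(d\min\{r,r^2/g^2\})$ for all $d,r\ge1$ and every gap $0<g\le r/4$, at error probability $1/3$.
- We also give a short proof of their accompanying upper bound for $m$ sets. As in the original, each summary consists of $k$ elements chosen by a fully random permutation. The failure probability improves from $\delta\sqrt k$ to $\delta$.

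**Categories and Subject Descriptors.** F.2.0 [Analysis of Algorithms and Problem Complexity]: General

## 1. INTRODUCTION

A database that keeps a short summary of the rows satisfying each predicate can estimate how many rows satisfy a conjunction without reading the data. Pagh, Stöckel and Woodruff [13] determined how short such summaries can be. Suppose the sets have at most $n$ elements and their intersection has size about $t$, where $\varepsilon^{-2}\le t\le n/5$. Then relative error $\varepsilon\le1/4$ requires $\Omega(n/(t\varepsilon^2))$ bits.

The factors $n/t$ and $1/\varepsilon^2$ are usually explained by two different communication problems, and the work in [13] lies in showing that they multiply. We consider the following question:

*Is there one elementary argument that produces both factors at once?*

**Motivation.** The matching algorithms are simple sampling schemes, and it is desirable to have a proof of optimality that is as easy to check as their analysis. The proof given here uses the same tools as such an analysis: second and fourth moments, and one exponential moment.

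### 1.1 Brief history

Min-wise hashing is due to Broder [6]. Li and König [11] showed that a few bits of each hash value suffice. The lower bound of [13] shows that, for two sets of constant similarity, this leaves only a constant factor to be gained. Composition with a gap problem has recently been studied for general inner functions and interactive protocols [15, 16, 17], again by information complexity.

### 1.2 Our contribution

Our lower bound is a covering argument. Alice holds a random $q\times d$ sign matrix $X$, and each message she might send is assigned a matrix $V$ that records how Bob responds to it.

1. Whatever Bob does, $V$ has Euclidean length at most $1/\sqrt d$.
2. If the protocol is correct, the expected inner product of $X$ with the matrix of its own message is $\Omega(\sqrt q)$.
3. A fixed matrix of that length has such a large inner product with only an $e^{-\Omega(dq)}$ fraction of all $X$. So there must be $e^{\Omega(dq)}$ messages.

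With the parameters of [13] we can take $q=\Theta(r)$. The whole proof is in Sections 4.3–4.5. It concerns the length of one-way messages, as does the theorem of [13]. We make no claim about information cost.

## 2. PREVIOUS WORK

**Problem definition.** Sets $S_1,\dots,S_m$ are summarized separately, possibly using shared randomness. The goal is to estimate $t=|S_1\cap\dots\cap S_m|$ from the summaries. We write $n_{\max}=\max_i|S_i|$. Following [13], a random variable $\hat t$ is an *$\varepsilon$-estimate* of $t$ if $\Pr[|\hat t-t|\ge\varepsilon t]\le1/3$.

### 2.1 Lower bounds

In **Index**, Bob must learn a specified bit of Alice's string. In **GapHamming**, the players must find the sign of the inner product of two $\pm1$ vectors of length $r$, given that its magnitude is $\Omega(\sqrt r)$. Both problems need one-way messages of linear length [10, 18].

The proof in [13] starts from the information lower bound for **GapHamming** of Braverman, Garg, Pankratov and Weinstein [4]. It transfers this bound to the bits selected by Bob, isolates informative coordinates by the chain rule, and embeds an **Index** instance in each of them.

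Other routes can be assembled from the literature (see Table 1). The gap-majority lemma of Sawettamalya and Yu [16], in the round-preserving form sharpened in [15, 17], can be applied with **Index** as the inner function. Andoni et al. [1] bound a problem in which Bob selects one of many **GapHamming** instances, which corresponds to making all of his indices equal.

The shortest such route that we know also makes the indices equal, and runs the reduction of Jayram, Kumar and Sivakumar [9] once for each of the $d$ positions. It needs a randomized encoding by majorities, an estimate of their bias and a tail bound, and then still needs the **Index** lower bound. Our Lemma 5 is about as long as a proof of that last ingredient alone.

| Route | Lower bounds taken as given | Main steps |
|---|---|---|
| Original proof [13] | Information cost of GapHamming | Chain rule, Fano's inequality, embedding of Index |
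| Via [15, 16, 17] | Information cost of Index | Decomposition of protocols, variance and information |
| Via [1] | Information cost of GapHamming | Direct sum |
| Via [9] | Index | Random majority encoding, bias estimate, tail bound |
| This paper | None | Moment inequalities, repetition of coordinates |

**Table 1:** Ways to prove the lower bound for GapAndIndex.

The individual tools we use are classical. Step 1 above is Bessel's inequality. Step 3 is the usual exponential moment bound on a maximum, often called Massart's lemma [12]. Step 2 uses the fourth moment method [3], and plays the role of the lemmas in [5, 16] stating that computing a majority reduces the variance of the sum. Girish, Sinha, Tal and Wu [19] have also derived a **GapHamming** bound from degree-one Fourier coefficients, in the harder interactive setting. Adjusting a gap by repetition and padding is standard; see [7]. Our contribution is to apply these tools directly to the composed problem, so that no composition theorem is needed.

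### 2.2 Min-wise hashing techniques

Order the universe by a uniformly random permutation. For a set $S$ with at least $k$ elements, the *one-permutation summary* $k_{\min}(S)$ consists of its first $k$ elements. Such summaries are also called bottom-$k$ sketches; see [2] for estimators that combine several of them.

The analysis in [13] first samples elements independently and then conditions on the sample size, which costs a factor $\sqrt k$ in the failure probability. We keep their observation that the sampling is consistent across sets. In place of the conditioning we use the fact that Chernoff bounds hold for sampling without replacement [8, 14].

## 3. OUR RESULTS

We state the communication problem of [13] with the gap as a free parameter.

**DEFINITION 1.** *In $\mathrm{GapAndIndex}_{d,r,g}$ the input has $r$ coordinates. In coordinate $j$, Alice holds a vector $x^j\in\{0,1\}^d$, and Bob holds an index $i^j\in[d]$ and a bit $b^j$. Let*
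$$W=\sum_{j=1}^r \big(x^j_{i^j}\wedge b^j\big).$$
*Bob must output $1$ if $W\ge r/4+g$ and $0$ if $W\le r/4-g$. On other inputs either answer is allowed.*

We assume $g\le r/4$, since otherwise no input requires the answer $0$. Let $R^{1\text{-way}}_{1/3}$ denote randomized one-way communication complexity with error probability $1/3$.

**THEOREM 2.** *For all integers $d,r\ge1$ and all real $0<g\le r/4$,*
$$R^{1\text{-way}}_{1/3}(\mathrm{GapAndIndex}_{d,r,g})=\Theta\big(d\min\{r,\,r^2/g^2\}\big),$$
*where the implied constants are absolute.*

In [13] the parameters are $r=\Theta(1/\varepsilon^2)$ and $g=C\varepsilon r$ for a constant $C>0$. Then $r^2/g^2=\Theta(r)$, and we obtain the bound $\Omega(dr)$ of [13, Theorem 3], whatever the value of $C$. The consequence for summaries is as follows.

**COROLLARY 3.** *Let $0<\varepsilon\le1/4$, and let $t\ge1$ and $n\ge5t$ be integers. Suppose that an $s$-bit summary of $A$, together with all of $B$, yields an $\varepsilon$-estimate of $|A\cap B|$ for all $A,B\subseteq[n]$ with $t\le|A\cap B|\le5t$. Then $s=\Omega(\min\{n,\,n/(t\varepsilon^2)\})$.*

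Our second result is [13, Theorem 4] with a smaller failure probability. The logarithm may be natural or binary.

**THEOREM 4.** *Let $S_1,\dots,S_m$ each have at least $k\ge1$ elements, and let their summaries be computed from one uniformly random permutation. Let $t=|\bigcap_iS_i|$, $0<\varepsilon<1/4$, $0<\delta<1$ and $\Lambda=\log(2m/\delta)$. Put*
$$\hat t=\frac{n_{\max}}{k}\,\Big|\bigcap_{i=1}^m k_{\min}(S_i)\Big|.$$
*Then with probability at least $1-\delta$,*
$$t\in\begin{cases}[\,\hat t/(1+\varepsilon),\ \hat t/(1-\varepsilon)\,]&\text{if }\hat t>3n_{\max}\Lambda/(k\varepsilon^2),\\[2pt] [\,0,\ 4n_{\max}\Lambda/(k\varepsilon^2)\,]&\text{otherwise.}\end{cases}$$

## 4. LOWER BOUND

### 4.1 Preliminaries

**Communication model.** Alice sends one message, after which Bob answers. Both may use public and private coins. On every input satisfying the promise, the answer must be correct with probability at least $2/3$.

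We prove the lower bound for every *$s$-bit protocol*, by which we mean one with at most $2^s$ possible messages. This includes the protocols of cost $s$ in [13]: that cost counts Bob's output bit, so the messages have length at most $s-1$.

**Notation.** For real matrices, $\langle U,V\rangle=\sum_{j,a}U_{ja}V_{ja}$ and $\|V\|^2=\langle V,V\rangle$. We write $\mathbf 1[\cdot]$ for an indicator.

### 4.2 From the Communication Problem to Set Intersection

We first derive Corollary 3 from the lower bound, by a variant of the reduction in [13].

**PROOF (Corollary 3).** Put $r=4t$, $g=\varepsilon r$ and $d=\lfloor(n-t)/r\rfloor\ge n/(10t)$. Given an instance of $\mathrm{GapAndIndex}_{d,r,g}$, let
$$A=T\cup\{(j,a):x^j_a=1\},\qquad B=T\cup\{(j,i^j):b^j=1\},$$
where $T$ is a fixed set of $t$ further elements. The universe has $rd+t\le n$ elements, and $|A\cap B|=t+W\in[t,5t]$.

The intersection size is at least $2t(1+2\varepsilon)$ on $1$-inputs and at most $2t(1-2\varepsilon)$ on $0$-inputs. Alice sends the summary of $A$, and Bob compares the estimate with $2t$. Since $(1-2\varepsilon)(1+\varepsilon)<1<(1+2\varepsilon)(1-\varepsilon)$, this is a correct $s$-bit protocol. Hence $s=\Omega(d\min\{4t,\varepsilon^{-2}\})$. ∎

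### 4.3 Short Messages Give Small Correlation

Let $q\ge1$. Alice receives a uniformly random matrix $X\in\{\pm1\}^{q\times d}$. Bob receives uniformly random indices $I_1,\dots,I_q\in[d]$ and signs $\sigma_1,\dots,\sigma_q\in\{\pm1\}$. All these choices are independent.

We view Bob's input as the $q\times d$ matrix $Y$ with entry $\sigma_j$ in position $(j,I_j)$ and zeros elsewhere. Let
$$Z=\langle X,Y\rangle=\sum_{j=1}^q\sigma_jX_{j,I_j}.$$

**LEMMA 5.** *If $F\in\{\pm1\}$ is the output of an $s$-bit protocol on $(X,Y)$, then $s\ge\frac d2\,(\mathbb E[FZ])^2$.*

**PROOF.** Fix all coins so that $\gamma=\mathbb E[FZ]$ does not decrease in absolute value. Let $M(X)$ be Alice's message, and let $f_w(Y)$ be Bob's output on message $w$. Define
$$V_w=\mathbb E_Y[f_w(Y)\,Y].$$
Since $X$ and $Y$ are independent, $\gamma=\mathbb E_X\langle X,V_{M(X)}\rangle$.

The product of two distinct entries of $Y$ has mean $0$, and the square of each entry has mean $1/d$. So by Cauchy–Schwarz,
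$$\|V_w\|^2=\mathbb E\big[f_w(Y)\langle V_w,Y\rangle\big]\le\sqrt{\mathbb E\big[\langle V_w,Y\rangle^2\big]}=\|V_w\|/\sqrt d .$$
Thus $\|V_w\|^2\le1/d$. Using $\cosh z\le e^{z^2/2}$, we get for every real $\lambda$ and every fixed $w$ that
$$\mathbb E\,e^{\lambda\langle X,V_w\rangle}=\prod_{j,a}\cosh\big(\lambda(V_w)_{ja}\big)\le e^{\lambda^2/(2d)}.$$
Now Jensen's inequality gives
$$e^{\lambda\gamma}\le\mathbb E\,e^{\lambda\langle X,V_{M(X)}\rangle}\le\sum_w\mathbb E\,e^{\lambda\langle X,V_w\rangle}\le2^se^{\lambda^2/(2d)}.$$
Taking $\lambda=d\gamma$ yields $d\gamma^2/2\le s\ln2\le s$. ∎

### 4.4 Correct Answers Give Large Correlation

Say that a protocol *finds the sign* if, on every input $(X,Y)$ with $|Z|\ge\sqrt q/10$, its output $F\in\{\pm1\}$ is the sign of $Z$ with probability at least $2/3$.

**LEMMA 6.** *An $s$-bit protocol that finds the sign has $\mathbb E[FZ]\ge\sqrt q/20$. Consequently $s\ge dq/800$.*

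**PROOF.** As a sum of $q$ independent uniform signs, $Z$ has $\mathbb EZ^2=q$ and $\mathbb EZ^4\le3q^2$. Hölder's inequality $(\mathbb EZ^2)^3\le(\mathbb E|Z|)^2\,\mathbb EZ^4$ therefore gives $\mathbb E|Z|\ge\sqrt{q/3}$.

Let $\tau=\sqrt q/10$ and fix an input. The mean of $FZ$ over the coins is at least $|Z|/3$ if $|Z|\ge\tau$, and at least $-|Z|$ otherwise. In both cases it is at least $(|Z|-4\tau)/3$. Averaging over inputs,
$$\mathbb E[FZ]\ge\frac13\Big(\frac1{\sqrt3}-\frac25\Big)\sqrt q\ge\frac{\sqrt q}{20}.$$
The bound on $s$ follows from Lemma 5. ∎

The case $q=1$ of Lemma 6 is the lower bound for **Index**, and the case $d=1$ is the one-way lower bound for **GapHamming**.

### 4.5 Proof of Theorem 2

It remains to write $(X,Y)$ as an input to **GapAndIndex**, repeating coordinates enough times to clear the gap.

**PROOF.** Let $\Pi$ be an $s$-bit protocol for $\mathrm{GapAndIndex}_{d,r,g}$. Put
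$$G=\max\{g,\sqrt r\},\qquad K=r^2/G^2=\min\{r,r^2/g^2\}.$$

*Suppose first that $K\ge160^2$.* Let $q=\lfloor K/160^2\rfloor$ and $L=\lfloor r/(2q)\rfloor$. Since $2q\le r$, we have $L\ge r/(4q)$.

For each $j\in[q]$ and each $u\in\{\pm1\}$, the players create $L$ identical coordinates. In these, Alice's vector is $(\mathbf 1[X_{ja}=u])_{a\in[d]}$, Bob's index is $I_j$, and his bit is $\mathbf 1[\sigma_j=u]$. Together these coordinates contribute
$$L\cdot|\{j:X_{j,I_j}=\sigma_j\}|=L(q+Z)/2$$
to $W$. The other $r'=r-2qL$ coordinates are fixed so that exactly $\lfloor r'/4\rfloor$ of them contribute $1$. Hence
$$W=r/4+LZ/2-\theta\qquad\text{with }0\le\theta<1.$$
If $|Z|\ge\sqrt q/10$, then, because $\sqrt q\le r/(160G)$,
$$L|Z|/2\ge r/(80\sqrt q)\ge2G\ge g+1.$$
So the promise holds, and the required answer is $1$ exactly when $Z>0$. Running $\Pi$ therefore finds the sign, and Lemma 6 gives $s\ge dq/800=\Omega(dK)$.

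*Suppose now that $K<160^2$.* Take $q=1$ and use $r$ identical coordinates, with vector $(\mathbf 1[X_{1a}=1])_{a\in[d]}$, index $I_1$ and bit $1$. Then $W\in\{0,r\}$, so the promise holds and the required answer determines $X_{1,I_1}$. Bob multiplies by $\sigma_1$ to find the sign. Lemma 6 gives $s\ge d/800=\Omega(dK)$. This completes the lower bound.

For tightness, Alice can send all her $dr$ bits. Alternatively, she can send the vectors in $\lceil r^2/g^2\rceil$ coordinates drawn independently and uniformly with public coins. The scaled sample mean is an unbiased estimate of $W$ with variance at most $g^2/4$. By Chebyshev's inequality, comparing it with $r/4$ errs with probability at most $1/4$. ∎

## 5. UPPER BOUND

Let $T=\bigcap_iS_i$ and $H_i=|k_{\min}(S_i)\cap T|$. Each set $k_{\min}(S_i)\cap T$ is an initial segment of $T$ in the random order, so these sets are nested. An element common to all summaries lies in $T$, and therefore
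$$H:=\Big|\bigcap_ik_{\min}(S_i)\Big|=\min_iH_i.\tag{1}$$

It thus suffices to control each $H_i$ separately. The next lemma goes back to Hoeffding [8]. We include a proof along the lines of Panconesi and Srinivasan [14].

**LEMMA 7.** *Let $\mu_i=tk/|S_i|$ and $0<\varepsilon<1$. Then*
$$\Pr[H_i\le(1-\varepsilon)a]\le e^{-\varepsilon^2a/2}\quad\text{for }0\le a\le\mu_i,$$
$$\Pr[H_i\ge(1+\varepsilon)a]\le e^{-\varepsilon^2a/(2+\varepsilon)}\quad\text{for }a\ge\mu_i.$$

**PROOF.** Let $p=k/|S_i|$, and let $\xi_y=\mathbf 1[y\in k_{\min}(S_i)]$ for $y\in T$. The summary is a uniform $k$-subset of $S_i$. So any $j$ given elements of $T$ are all inside it with probability at most $p^j$, and all outside it with probability at most $(1-p)^j$. We have
$$z^{H_i}=\prod_{y\in T}\big(1+(z-1)\xi_y\big)=\prod_{y\in T}\big(z+(1-z)(1-\xi_y)\big).$$
Expand the first product if $z\ge1$ and the second if $0<z\le1$. All coefficients are nonnegative, so in both cases
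$$\mathbb Ez^{H_i}\le(1+(z-1)p)^t\le e^{(z-1)\mu_i}.$$
Now apply Markov's inequality with $z=1-\varepsilon$ and $z=1+\varepsilon$ respectively, using $(1-\varepsilon)\ln(1-\varepsilon)\ge-\varepsilon+\varepsilon^2/2$ and $\ln(1+\varepsilon)\ge2\varepsilon/(2+\varepsilon)$. ∎

### 5.1 Proof of Theorem 4

**PROOF.** Let $S_1$ be a largest set, so that $\mu:=\mu_1=tk/n_{\max}$ is the smallest of the $\mu_i$. After scaling by $k/n_{\max}$, the event in the theorem says:

- (a) if $H>3\Lambda/\varepsilon^2$, then $|H-\mu|\le\varepsilon\mu$;
- (b) if $H\le3\Lambda/\varepsilon^2$, then $\mu\le4\Lambda/\varepsilon^2$.

Put $a_0=9\Lambda/(4\varepsilon^2)$. Since $\varepsilon<1/4$, both bounds of Lemma 7 are at most $e^{-\Lambda}\le\delta/(2m)$ whenever $a\ge a_0$. There are two cases.

1. *$\mu\ge a_0$.* Apply Lemma 7 with $a=\mu$. Except with probability $(m+1)\delta/(2m)\le\delta$, we have $H_i>(1-\varepsilon)\mu$ for every $i$, and $H_1<(1+\varepsilon)\mu$. By (1), $|H-\mu|<\varepsilon\mu$, which gives (a). It also gives $\mu\le4H/3$, and hence (b).

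2. *$\mu<a_0$.* Then (b) always holds. Apply Lemma 7 to $H_1$ with $a=a_0$. Except with probability $\delta/(2m)$, we have $H\le H_1<(1+\varepsilon)a_0<3\Lambda/\varepsilon^2$, so (a) holds vacuously. ∎
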